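\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[High-order necessary conditions]
{A mean value proof of high-order necessary conditions for constrained optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a simpler proof of Gorokhovik's high-order necessary conditions for a local minimizer over an arbitrary subset of a normed space. The objective function is expanded only along one fixed curve, and the mean value theorem then yields the proper and the asymptotic condition in a single limit.
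\end{abstract}

\maketitle

\section{Introduction}

Optimality conditions over a set with no given analytic description are usually expressed through tangent vectors of first and higher order. The many variants of these vectors are surveyed in the paper \cite{GJN10} and the book \cite{KTZ}.

This note concerns the main theorem of Gorokhovik's paper \cite[Theorem 1]{Gor22}. For every $k\ge 2$ it gives two necessary conditions for a local minimum, one on the proper tangent set of order $k$ and one on the asymptotic tangent cone of order $k$. We prove it in full generality, using only the definitions from that paper.

We keep the notation of \cite{Gor22}. Thus $X$ is a real normed space, not necessarily complete, and $Q$ is a nonempty subset of $X$. We write $(t_n)\in S(0)$ when $t_n>0$ and $t_n\to0$, and $(w_n)\in U_X(w)$ when $w_n\to w$ in the norm of $X$.

Tangent sets of arbitrary order go back to Hoffmann and Kornstaedt \cite{HK}; conditions of arbitrary order along feasible paths can also be found in \cite{CGT}. Already the second-order tangent set may be empty, which led Penot \cite{Penot98} and Cambini, Martein and Vlach \cite{CMV} to the asymptotic second-order cone. The two objects were joined into one cone in \cite{Gor06,Penot17}. The corresponding cone of order $k$ was applied to vector problems in \cite{Gor21} and to scalar problems in \cite{Gor22}.

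The proof in \cite{Gor22}, the simplest earlier proof known to us, expands the objective function to order $k$ at feasible points depending on two small parameters and on a variable vector. It is short on the page, but to verify the expansion one has to sort and estimate the mixed terms containing that vector. The two conditions are then obtained by separate limit arguments. In the proof below the variable vector meets only the first derivative. No mixed terms arise, and one limit gives both conditions.

The two devices we combine are known for $k=2$. Splitting the increment of the function at the point $\bar x+th$ is a familiar step in second-order nonsmooth analysis; see, for instance, the proof of \cite[Proposition 2.12]{HKLT}, a paper which builds on work of P\'ales and Zeidan. Treating proper and asymptotic vectors together by means of a scalar weight is the idea of Penot's projective second-order tangent set \cite{Penot98}. Our observation is that these two devices suffice for every order, once the ray $\bar x+th$ is replaced by a polynomial curve.

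Section 2 recalls the tangent vectors involved and writes them in a common form. Section 3 contains the proof, a comparison with the original one, and a consequence for less smooth functions.

\section{High order tangent vectors as displacements from a curve}

Fix a point $\bar x\in{\rm cl}\,Q$, an integer $k\ge2$ and directions $h_1,\ldots,h_{k-1}\in X$. They determine the curve
\begin{equation}\label{curve}
\gamma(t):=\bar x+th_1+t^2h_2+\ldots+t^{k-1}h_{k-1},
\end{equation}
which need not lie in $Q$.

\begin{definition}[\cite{HK,Gor22}]\label{d1}
The \emph{proper tangent set} $T^k_{pr}Q(\bar x,h_1,\ldots,h_{k-1})$ consists of the vectors $w\in X$ such that
$$\gamma(t_n)+t_n^kw_n\in Q\quad\text{for all }n$$
with some $(t_n)\in S(0)$ and $(w_n)\in U_X(w)$.
\end{definition}

\begin{definition}[\cite{Gor22}]\label{d2}
The \emph{extended tangent cone} $T^kQ(\bar x,h_1,\ldots,h_{k-1})$ consists of the vectors $w\in X$ such that
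$$\gamma(t_n)+t_n^{k-1}\tau_nw_n\in Q\quad\text{for all }n$$
with some $(t_n),(\tau_n)\in S(0)$ and $(w_n)\in U_X(w)$. The vectors for which these sequences can be chosen with $\tau_n/t_n\to+\infty$ form the \emph{asymptotic tangent cone} $T^k_\infty Q(\bar x,h_1,\ldots,h_{k-1})$.
\end{definition}

Put $r_n:=t_n^k$ for a proper tangent vector $w$, and $r_n:=t_n^{k-1}\tau_n$ for an asymptotic one. In either case $(t_n),(r_n)\in S(0)$, $(w_n)\in U_X(w)$, and
\begin{equation}\label{common}
x_n:=\gamma(t_n)+r_nw_n\in Q,\qquad \frac{t_n^k}{r_n}\to\lambda,
\end{equation}
where $\lambda=1$ in the proper case and $\lambda=0$ in the asymptotic case. We shall need nothing else about these vectors.

\section{High-order necessary conditions for local minimizers}

Consider the problem
$$\text{minimize }f(x)\text{ subject to }x\in Q,$$
where $f:X\to\mathbb R$. A \emph{local minimizer of $f$ over $Q$} is a point $\bar x\in Q$ such that $f(x)\ge f(\bar x)$ for all $x\in Q$ close enough to $\bar x$.

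As in \cite{Gor22}, we say that $f$ is \emph{$k$ times Fr\'echet differentiable at $\bar x$} if $f',\ldots,f^{(k-1)}$ exist near $\bar x$ and the last of them is Fr\'echet differentiable at $\bar x$. For $k\ge2$ this implies that $f'$ exists near $\bar x$ and is differentiable, hence continuous, at $\bar x$.

For a multi-index $\alpha=(\alpha_1,\ldots,\alpha_{k-1})$ of nonnegative integers we use the usual symbols $|\alpha|=\sum_i\alpha_i$, $\alpha!=\prod_i\alpha_i!$, $u^\alpha=\prod_iu_i^{\alpha_i}$ and $\partial^\alpha$. The value of the symmetric multilinear form $f^{(|\alpha|)}(\bar x)$ on the list in which each $h_i$ occurs $\alpha_i$ times is written $f^{(|\alpha|)}(\bar x)[h]^\alpha$. Put
\begin{equation}\label{cs}
c_s:=\sum_{\alpha_1+2\alpha_2+\ldots+(k-1)\alpha_{k-1}=s}
\frac1{\alpha!}\,f^{(|\alpha|)}(\bar x)[h]^\alpha,\qquad s=1,\ldots,k.
\end{equation}
In the $s$-th sum $\alpha_i=0$ for $i>s$. Hence $c_1,\ldots,c_{k-1}$ are the sums in the hypothesis of \cite[Theorem 1]{Gor22}, and $c_k$ is the sum in its conclusion.

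We use two facts of elementary calculus.

\smallskip
\noindent\emph{Taylor's formula} (see, e.g., \cite[Chapter 1, \S5]{Cartan}). If $\varphi:\mathbb R^{k-1}\to\mathbb R$ is $k$ times Fr\'echet differentiable at $0$, then
$$\varphi(u)=\sum_{|\alpha|\le k}\frac{\partial^\alpha\varphi(0)}{\alpha!}\,u^\alpha+o(\|u\|^k)\quad\text{as }u\to0.$$

\noindent\emph{The mean value theorem.} If $f$ is Fr\'echet differentiable at each point of a segment $[a,b]\subset X$, then $f(b)-f(a)=f'(\xi)(b-a)$ for some $\xi\in[a,b]$. This is Lagrange's theorem for the function $\theta\mapsto f(a+\theta(b-a))$ on $[0,1]$.

\begin{theorem}[{Gorokhovik \cite[Theorem 1]{Gor22}}]\label{main}
Let $k\ge2$, let $\bar x$ be a local minimizer of $f$ over $Q$, and suppose that $f$ is $k$ times Fr\'echet differentiable at $\bar x$. If the directions $h_1,\ldots,h_{k-1}\in X$ satisfy $c_1=\ldots=c_{k-1}=0$, then
\begin{equation}\label{proper}
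f'(\bar x)w+c_k\ge0\quad\text{for all }w\in T^k_{pr}Q(\bar x,h_1,\ldots,h_{k-1})
\end{equation}
and
\begin{equation}\label{asympt}
f'(\bar x)w\ge0\quad\text{for all }w\in T^k_\infty Q(\bar x,h_1,\ldots,h_{k-1}).
\end{equation}
\end{theorem}

The statement in \cite{Gor22} also assumes that $T^kQ(\bar x,h_1,\ldots,h_{k-1})\ne\varnothing$. We omit this assumption, which only excludes a vacuous case.

\begin{proof}
Let $\varphi(u):=f(\bar x+u_1h_1+\ldots+u_{k-1}h_{k-1})$. The inner map is affine, so $\varphi$ is $k$ times differentiable at $0$ and $\partial^\alpha\varphi(0)=f^{(|\alpha|)}(\bar x)[h]^\alpha$. For $u=(t,t^2,\ldots,t^{k-1})$ we have $u^\alpha=t^{\alpha_1+2\alpha_2+\ldots+(k-1)\alpha_{k-1}}$ and $\|u\|=O(t)$ as $t\to0_+$. Hence Taylor's formula gives
\begin{equation}\label{along}
f(\gamma(t))-f(\bar x)=\sum_{s=1}^kc_st^s+o(t^k)=c_kt^k+o(t^k).
\end{equation}

Now take a proper or asymptotic tangent vector $w$, with sequences as in \eqref{common}. Both $x_n$ and $\gamma(t_n)$ tend to $\bar x$. So for large $n$ we have $f(x_n)\ge f(\bar x)$, and the mean value theorem gives $f(x_n)-f(\gamma(t_n))=r_nf'(\xi_n)w_n$ with $\xi_n\to\bar x$. By \eqref{along} and the continuity of $f'$ at $\bar x$,
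$$
0\le\frac{f(x_n)-f(\bar x)}{r_n}
=f'(\xi_n)w_n+\frac{t_n^k}{r_n}\bigl(c_k+o(1)\bigr)
\longrightarrow f'(\bar x)w+\lambda c_k .
$$
This is \eqref{proper} for $\lambda=1$ and \eqref{asympt} for $\lambda=0$.
\end{proof}

\begin{remark}
Let us identify the step that has been removed. In \cite{Gor22} Taylor's formula is applied at $x_n$ itself. Besides the terms of \eqref{along} and the linear term $t_n^{k-1}\tau_nf'(\bar x)w_n$, this produces the terms
$$
\frac{t_n^{\alpha_1+2\alpha_2+\ldots+(k-1)\alpha_{k-1}}\,(t_n^{k-1}\tau_n)^j}{\alpha!\,j!}\,
f^{(|\alpha|+j)}(\bar x)[h]^\alpha[w_n]^j
$$
with $j\ge1$ and $2\le|\alpha|+j\le k$. One must check that all of them are $o(t_n^k)$. This is true, but it depends on $\tau_n\to0$, that is, on $r_n=o(t_n^{k-1})$. It fails, for example, for $f(x)=x^2$, $\bar x=0$, $k=2$ and $h_1=w_n=\tau_n=1$. The proof above never uses $r_n=o(t_n^{k-1})$, so this estimate is not hidden in it.
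\end{remark}

\begin{remark}
The remaining use of Taylor's formula is to be expected, because Theorem \ref{main} implies that formula in one variable. Indeed, let $R:\mathbb R\to\mathbb R$ be $k$ times differentiable at $0$, with $R(0)=R'(0)=\ldots=R^{(k)}(0)=0$. Suppose that $R(t_n)\ge\varepsilon t_n^k$ for some $\varepsilon>0$ and $(t_n)\in S(0)$. Then $0$ minimizes $f(t):=R(t)-\varepsilon t^k$ over $Q:=\{0,t_1,t_2,\ldots\}$. For the directions $(1,0,\ldots,0)$ we have $c_1=\ldots=c_{k-1}=0$ and $c_k=-\varepsilon$, while $w=0$ is a proper tangent vector. This contradicts \eqref{proper}. Applying the argument to the four functions $\pm R(\pm t)$, we obtain $R(t)=o(|t|^k)$.
\end{remark}

The second paragraph of the proof involves no higher derivatives and does not use the form of $\gamma$. It therefore applies to less smooth functions, other curves and non-integer orders.

\begin{corollary}[of the proof]\label{cor}
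Let $\bar x$ be a local minimizer of $f$ over $Q$, and suppose that $f'$ exists near $\bar x$ and is continuous at $\bar x$. Let $p>0$, $c\in\mathbb R$, and let $\gamma:(0,+\infty)\to X$ be any mapping such that
$$\gamma(t)\to\bar x\quad\text{and}\quad f(\gamma(t))-f(\bar x)=ct^p+o(t^p)\quad\text{as }t\to0_+.$$
If $\gamma(t_n)+r_nw_n\in Q$ for all $n$, where $(t_n),(r_n)\in S(0)$, $(w_n)\in U_X(w)$ and $t_n^p/r_n\to\lambda<+\infty$, then $f'(\bar x)w+\lambda c\ge0$.
\end{corollary}

\begin{proof}
Repeat the second paragraph of the proof of Theorem \ref{main} with $p$ and $c$ in place of $k$ and $c_k$.
\end{proof}

\begin{example}
Take the cusp $Q=\{(x_1,x_2)\in\mathbb R^2\mid x_1\ge0,\ x_1^2=x_2^3\}$ considered in \cite{Gor22}, and let $f(x_1,x_2)=-x_1+a|x_2|^{3/2}$ with $a\ne0$. This function is continuously differentiable but has no second derivative at $\bar x=(0,0)$, so Theorem \ref{main} does not apply. For $\gamma(t)=(0,t)$, $t>0$, we have $f(\gamma(t))=at^{3/2}$ and $\gamma(t)+t^{3/2}(1,0)\in Q$. By Corollary \ref{cor} with $p=3/2$, $c=a$, $w=(1,0)$ and $\lambda=1$, the origin can be a local minimizer only if $a\ge1$. This bound is exact, since $f=(a-1)x_2^{3/2}$ on $Q$.
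\end{example}

\end{document}
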